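# A SHORT PROOF OF A CORRECTED RATE FOR THE k NEAREST NEIGHBORS LOCAL LINEAR HAZARD ESTIMATOR WITH M.A.R. RESPONSES AND A NONDEGENERATE FUNCTIONAL DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Bouabça, Bouabsa and Bellatrach stated an almost complete rate for the kNN local linear estimator of a conditional hazard function, with a functional covariate and responses missing at random. We show that their theorem is false as printed, and we give a short proof of a corrected version. In it, the distribution function is estimated from indicators, and the stochastic term is $\sqrt{n\log n/(k\ell)}$ instead of $\sqrt{\log n/(k\ell)}$. Besides standard regularity conditions, we assume two things that the original argument uses tacitly: a bound on the truncation error and a bound on the local linear weights. Counterexamples show that neither can be dropped.*

**Keywords:** *conditional hazard; almost complete convergence (a.co.); local linear weights; missing at random (M.A.R.); k nearest neighbors (kNN).*

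## 1. INTRODUCTION

Many data sets consist of curves, and nonparametric methods for them are surveyed by Ferraty and Vieu [1]. Local linear regression on finitely many basis coefficients of a curve was proposed by Baíllo and Grané [2]. Ferraty and Nagy [3] obtained its conditional bias and variance under an eigenvalue condition on the design.

The kNN method lets the data choose the bandwidth. For functional covariates, Burba et al. [4] treated kernel regression, and Attouch and Belabed [5] the kernel hazard estimator. Local linear kNN estimators were studied for the regression by Attouch et al. [6], for the conditional distribution function by Almanjahie et al. [7], and for the conditional density by Chikr-Elmezouar et al. [8]. Bouabsa [9] considered local linear density estimation with M.A.R. responses.

Bouabça, Bouabsa and Bellatrach [10] combined these ingredients for the hazard function. With $k$ neighbors of the curve $a$, $\ell$ neighbors of the point $b$, $J$ basis functions and small ball probability $\varphi$, their Theorem 1 asserts under assumptions (W1)–(W6) that

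$$\breve h(a,b)-h(a,b)=O_{a.co.}\Big(J^{-v}+(\ell/n)^2+\varphi^{-1}(k/n)^2+\sqrt{\tfrac{\log n}{k\ell}}\Big).\tag{1}$$

**This statement is false as printed.** Its right side can be $o(n^{-1/2})$ in a Gaussian location model, where no estimator attains that rate for every parameter value. We prove instead the bound with last term $\sqrt{n\log n/(k\ell)}$, for the corrected estimator of Section 2.1 and under the regularity, truncation and design assumptions of Section 2.2. This is the term that the calculation in [10] itself points to. The proof of Lemma 3 there ends with $\sqrt{\log n/(n\varphi(D_n)e)}$, where $n\varphi(D_n)\asymp k$ and $e\asymp\ell/n$.

The argument of [10] has six lemmas and two corollaries. It encloses both random bandwidths between deterministic ones, treats the normal equations entry by entry, and bounds moments of every order. Our proof replaces these steps by two observations.

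- Given the covariates and the missingness indicators, the local linear weights are constants.
- The response bandwidth equals $|B_j-b|$ for some $j$. Given $B_j$ as well, this number is a constant, and there are only $n$ choices of $j$.

One conditional Bernstein bound then handles both the density and the distribution function. The kernels need not be smooth or monotone, and no uniform-in-bandwidth theory such as [11] is required.

The tools are classical. Arguing through the weights goes back to Stone [12], and is presented for local polynomials by Tsybakov [13, Section 1.6]. Conditioning on the design is used in [3] and by Kpotufe [14], and the bias expansion of Lemma 2 is that of [3]. The union bound over the observation that determines a data-dependent choice is the sample compression idea of Littlestone and Warmuth [15].

Section 2 gives the estimator and the assumptions. Section 3 contains the proof and a sufficient condition for the design assumption. Section 4 gives the counterexamples, on which the proof does not depend.

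## 2. MODEL DEFINITION AND NOTATION

### 2.1. MODEL AND ESTIMATOR

Let $\mathcal F$ be a separable Hilbert space with orthonormal basis $(\nu_j)$. Let $(A_i,B_i,\omega_i)_{i\le n}$ be independent copies of $(A,B,\omega)\in\mathcal F\times\mathbb R\times\{0,1\}$, where $\omega=1$ means that $B$ is observed. The M.A.R. condition is

$$\mathbb P(\omega=1\mid A,B)=\varrho(A).$$

Given $A=x$, the response has density $f(x,\cdot)$ and distribution function $F(x,\cdot)$. We fix $(a,b)$ with $F(a,b)<1$ and estimate $h(a,b)=f(a,b)/(1-F(a,b))$.

The integers $k,\ell,J$ may depend on $n$. Let $H_k$ be the $k$-th smallest of the $\|A_i-a\|$, and $e_\ell$ the $\ell$-th smallest of the $|B_i-b|$. We call $A_i$ a *neighbor* if $\|A_i-a\|<H_k$. Let $\Pi$ be the orthogonal projection onto the span of $\nu_1,\dots,\nu_J$.

Let $K\ge0$ be a bounded measurable kernel that vanishes on $[1,\infty)$. With $E_1=(1,0,\dots,0)'$, put

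$$K_i=\omega_iK\Big(\frac{\|A_i-a\|}{H_k}\Big),\qquad z_i=\Big(1,\frac{\langle A_i-a,\nu_1\rangle}{H_k},\dots,\frac{\langle A_i-a,\nu_J\rangle}{H_k}\Big)',$$

$$S_n=\frac1k\sum_iK_iz_iz_i',\qquad w_i=\frac{K_i}{k}E_1'S_n^{-1}z_i,\qquad \Lambda_n=k\max_i|w_i|.$$

If $S_n$ is singular, set $w_i=0$ and $\Lambda_n=\infty$. Otherwise, $\sum_iw_iY_i$ is the intercept of the least squares fit of responses $Y_i$ on $z_i$ with weights $K_i$.

For a kernel $G$, write $G_s(y)=s^{-1}G((b-y)/s)$. The estimators at $(a,b)$ are

$$\breve f=\sum_iw_iG_{e_\ell}(B_i),\qquad \breve F=\sum_iw_i\mathbf 1_{\{B_i\le b\}},\qquad \breve h=\frac{\breve f}{1-\breve F},$$

with $\breve h=0$ if $\breve F\ge1$. These are the estimators of [10], with one correction. Formula (10) there has $B_i$ in place of $\mathbf 1_{\{B_i\le b\}}$, and so targets the conditional mean. The indicator is the response that Lemma 5 of [10] requires.

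A statement holds *almost completely* (a.co.) if the probabilities that it fails are summable in $n$. We write $X_n=O_{a.co.}(u_n)$ if $|X_n|\le Cu_n$ a.co. Constants $C$ and $c$ are positive, do not depend on $n$, and may change from line to line.

### 2.2. ASSUMPTIONS

Put $\varphi(r)=\mathbb P(\|A-a\|\le r)$ and $r_n=\varphi^{-1}(k/n)=\inf\{r:\varphi(r)\ge k/n\}$. Let $\mathcal N_a$ be a closed ball with center $a$ and radius $r_0>0$.

**(H1)** $\varphi(r)>0$ for $r>0$, and $\liminf_{r\to0}\varphi(c^*r)/\varphi(r)>1$ for some $c^*>1$.

**(H2)** For $g=f(\cdot,b)$ and $g=F(\cdot,b)$, there is $\eta_g\in\mathcal F$ such that, on $\mathcal N_a$,
$$g(x)=g(a)+\langle\eta_g,x-a\rangle+Q_g(x),\qquad |Q_g(x)|\le C\|x-a\|^2.$$

**(H3)** For $x\in\mathcal N_a$ and $t\in\mathbb R$, we have $f(x,t)\le C$ and
$$|f(x,b+t)-f(x,b)-t\,\partial_bf(x,b)|\le Ct^2.$$
Also, $cs\le\mathbb P(|B-b|\le s)\le Cs$ for small $s>0$.

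**(H4)** $G$ is bounded and measurable, $\int u^2|G(u)|du<\infty$, $\int G(u)du=1$ and $\int uG(u)du=0$.

**(H5)** $k/n\to0$, $\ell/n\to0$ and $n\log n/(k\ell)\to0$.

**(H6)** For some $v>0$, $\tau_n=O_{a.co.}(J^{-v}+r_n^2)$. Here $\tau_n$ is the maximum of $|\langle\eta_g,(I-\Pi)(A_i-a)\rangle|$ over the neighbors $A_i$ and the two functions $g$.

**(H7)** $\Lambda_n=O_{a.co.}(1)$.

### 2.3. SOME COMMENTARIES

Assumption (H1) is part of (W1). Assumption (H2) restates expansions (3)–(4) of [10]. Assumption (H5) is (W6), together with the requirement that both bandwidths shrink.

Assumptions (H3) and (H4) supply three facts that [10] uses: the smoothing bias $O(e^2)$ in its Lemma 2, the order $e_\ell\asymp\ell/n$ in its display (16), and the moment bounds in its Lemma 3. As in [10], $e_\ell$ is defined from all the $B_i$. If it is computed from the observed responses only, our proof is unchanged, provided the last condition of (H3) is imposed on $\mathbb P(\omega=1,|B-b|\le s)$.

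Assumption (H6) is implied by the way (W2) is used in [10], where the truncation remainder is taken to be $O_{a.co.}(J^{-v})$. It also holds if $\|(I-\Pi)\eta_g\|^2=O(J^{-v})$ for both $g$. Indeed, then $\tau_n\le CJ^{-v/2}H_k\le C(J^{-v}+H_k^2)$, and Lemma 1 applies. Read literally, (W2) bounds the quantities $\|(I-\Pi)(A_i-a)\|^2$ by $CJ^{-v}$. By Cauchy–Schwarz this gives (H6) with exponent $v/2$, and Example 3 shows that this loss can occur.

Assumption (H7) says that the design is nondegenerate. Bessel's inequality gives $|z_i|^2\le2$ for every neighbor, so

$$\Lambda_n\le\sqrt2\,\|K\|_\infty\,|S_n^{-1}E_1|.\tag{2}$$

Corollaries 1 and 2 of [10] treat $S_n^{-1}E_1$ as bounded, although only the entries of $S_n$ are bounded there. Example 2 shows that some condition of this kind is needed. Proposition 1 derives (H7) from a condition on the law of $(A,\omega)$.

## 3. RESULTS AND DISCUSSION

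### 3.1. RESULTS

We write $f,F,h$ for the values at $(a,b)$.

**Theorem 1.** *Under (H1)–(H7),*

$$\breve h-h=O_{a.co.}\Big(J^{-v}+(\ell/n)^2+\varphi^{-1}(k/n)^2+\sqrt{\tfrac{n\log n}{k\ell}}\Big).$$

*Proof:* When $\breve F<1$,

$$\breve h-h=\frac{(\breve f-f)+h\,(\breve F-F)}{1-\breve F}.\tag{3}$$

Since $\tau_n\le CH_k$, Theorem 2 and Lemma 1 below give, with (H7), that $\breve F-F=O_{a.co.}(r_n+\sqrt{\log n/k})$. This rate tends to zero, so $1-\breve F\ge(1-F)/2$ a.co. Now bound the numerator of (3) by Theorem 2, (H6) and (H7). ∎

The next theorem needs no assumption on $\Lambda_n$, $\tau_n$ or $J$.

**Theorem 2.** *Under (H1)–(H5), almost completely,*

$$|\breve F-F|\le C\Lambda_n\Big(\tau_n+r_n^2+\sqrt{\tfrac{\log n}{k}}\Big),$$

$$|\breve f-f|\le C\Lambda_n\Big(\tau_n+r_n^2+(\ell/n)^2+\sqrt{\tfrac{n\log n}{k\ell}}\Big).$$

*Proof:* The bounds are trivial if $\Lambda_n=\infty$, and $H_k\le r_0$ a.co. by Lemma 1. So we work on the event $\Omega_n=\{\Lambda_n<\infty,\ H_k\le r_0\}$.

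We have $\sum_iw_iz_i'=E_1'S_n^{-1}S_n=E_1'$. Only neighbors have nonzero weight, and there are fewer than $k$ of them. Hence

$$\sum_iw_i=1,\qquad\sum_iw_i\Pi(A_i-a)=0,\qquad\sum_i|w_i|\le\Lambda_n,\qquad\sum_iw_i^2\le\frac{\Lambda_n^2}{k}.\tag{4}$$

Put $f_s(x)=\int G_s(y)f(x,y)dy$ and, for a bounded function $\psi$,

$$Z(\psi)=\sum_iw_i\Big(\psi(B_i)-\int\psi(y)f(A_i,y)dy\Big).$$

Then

$$\breve F=\sum_iw_iF(A_i,b)+Z(\mathbf 1_{(-\infty,b]}),\qquad\breve f=\sum_iw_if_{e_\ell}(A_i)+Z(G_{e_\ell}).\tag{5}$$

The theorem follows by inserting the next three lemmas in (5). ∎

**Lemma 1.** *Under (H1), (H3) and (H5), $r_n\to0$, and there is a constant $C_0$ such that, almost completely,*

$$H_k\le C_0r_n\qquad\text{and}\qquad \frac{\ell}{C_0n}\le e_\ell\le\frac{C_0\ell}{n}.$$

*Proof:* Assumption (H1) forces $\varphi(0)=0$. Thus $0<r_n\to0$, and $\varphi(r_n)\ge k/n$ by right continuity. Iterating (H1), for every large enough $C_0$ we have $\varphi(C_0r)\ge2\varphi(r)$ for small $r$.

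Hence, for large $n$, the number of $A_i$ within distance $C_0r_n$ of $a$ is binomial with mean at least $2k$. By (H3), for $C_0$ large, the numbers of $B_i$ within $C_0\ell/n$ and within $\ell/(C_0n)$ of $b$ have means at least $2\ell$ and at most $\ell/2$, respectively.

For a binomial variable $N$, Markov's inequality applied to $2^{-N}$ and $2^N$ gives

$$\mathbb P(N\le m)\le2^m\exp(-\mathbb EN/2),\qquad\mathbb P(N\ge m)\le2^{-m}\exp(\mathbb EN).$$

So each of the three claimed inequalities fails with probability at most $\exp(-\min(k,\ell)/6)$. This is summable, because (H5) implies $\min(k,\ell)/\log n\to\infty$. ∎

**Lemma 2.** *Under (H2)–(H4), on $\Omega_n$ and for every $s>0$,*

$$\Big|\sum_iw_iF(A_i,b)-F\Big|\le\Lambda_n(\tau_n+CH_k^2),\qquad\Big|\sum_iw_if_s(A_i)-f\Big|\le\Lambda_n(\tau_n+CH_k^2+Cs^2).$$

*Proof:* For either function $g$ in (H2), the two identities in (4) give

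$$\sum_iw_ig(A_i)-g(a)=\sum_iw_i\langle\eta_g,(I-\Pi)(A_i-a)\rangle+\sum_iw_iQ_g(A_i).\tag{6}$$

This is at most $\Lambda_n(\tau_n+CH_k^2)$ in absolute value. By (H3) and (H4), for $x\in\mathcal N_a$,

$$|f_s(x)-f(x,b)|=\Big|\int G(u)\big[f(x,b-su)-f(x,b)+su\,\partial_bf(x,b)\big]du\Big|\le Cs^2.\tag{7}$$

So replacing $f(A_i,b)$ by $f_s(A_i)$ changes the weighted sum by at most $C\Lambda_ns^2$. ∎

**Lemma 3.** *Under (H1)–(H5), on $\Omega_n$ and outside events of summable probability,*

$$|Z(\mathbf 1_{(-\infty,b]})|\le C\Lambda_n\sqrt{\tfrac{\log n}{k}},\qquad|Z(G_{e_\ell})|\le C\Lambda_n\sqrt{\tfrac{n\log n}{k\ell}}.$$

*Proof:* We use Bernstein's inequality [16, Theorem 2.10]. If the $X_i$ are independent and centered, with $|X_i|\le L$ and $\sum\mathbb EX_i^2\le V$, then for $t>0$,

$$\mathbb P\Big(\Big|\sum X_i\Big|>\sqrt{2Vt}+Lt\Big)\le2\exp(-t).$$

Let $n\ge3$ and fix $j\le n$. Condition on $(A_i,\omega_i)_{i\le n}$ and on $B_j$. This fixes the weights and decides whether $\Omega_n$ occurs; suppose that it does. By the M.A.R. condition, the $B_i$ with $i\ne j$ are conditionally independent with densities $f(A_i,\cdot)$.

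Let $\psi$ be a function, possibly depending on $B_j$, and $M$ a number such that

$$|\psi|\le M,\qquad\sup_{x\in\mathcal N_a}\int\psi(y)^2f(x,y)dy\le M,\qquad u:=\frac{M\log n}{k}\le1.$$

Every term of $Z(\psi)$, including the $j$-th, is bounded by $L=2\Lambda_nM/k$. The terms with $i\ne j$ are centered, and by (4) their variances sum to at most $V=\Lambda_n^2M/k$. Take $t=3\log n$. With conditional probability at least $1-2n^{-3}$,

$$|Z(\psi)|\le\sqrt{2Vt}+Lt+L\le\Lambda_n(\sqrt{6u}+8u)\le11\Lambda_n\sqrt u.\tag{8}$$

For the first claim, take $\psi=\mathbf 1_{(-\infty,b]}$ and $M=1$.

For the second, take $\psi=G_s$ with $s=|B_j-b|$, whenever $s\ge\ell/(C_0n)$. By (H3) and (H4), $|G_s|\le C/s$ and $\int G_s(y)^2f(x,y)dy\le C/s$. So $M=Cn/\ell$ is admissible for large $n$, by (H5). Outside an event of probability at most $2n^{-2}$, the bound (8) then holds on $\Omega_n$ for all such $j$ at once. By its definition and Lemma 1, $e_\ell$ is a.co. one of these numbers $|B_j-b|$. ∎

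This completes the proofs of Theorems 1 and 2.

### 3.2. DISCUSSION AND COMMENTS

The kernel $K$ and the observation probability $\varrho$ enter Theorem 2 only through $\Lambda_n$. The following criterion bounds $\Lambda_n$ and allows $J\to\infty$. It is similar in spirit to the eigenvalue condition of [3]. For $r>0$, put

$$z(r)=\Big(1,\frac{\langle A-a,\nu_1\rangle}{r},\dots,\frac{\langle A-a,\nu_J\rangle}{r}\Big)',$$

$$\Sigma(r)=\mathbb E\big[\varrho(A)K(\|A-a\|/r)\,z(r)z(r)'\ \big|\ \|A-a\|<r\big].$$

**Proposition 1.** *Assume (H1) and (H5), and let $\varphi$ be continuous. Let $\bar r_n$ be numbers with $H_k\le\bar r_n$ a.co. Suppose that $\Sigma(r)$ is invertible for $0<r\le\bar r_n$ and that, uniformly in these $r$,*

$$|\Sigma(r)^{-1}E_1|=O(1),\qquad\|\Sigma(r)^{-1}\|=o\big(\sqrt{k/\log n}\big).$$

*Then (H7) holds.*

*Proof:* Condition on $H_k=r\le\bar r_n$ and on the indices of the $m=k-1$ neighbors. Their pairs $(A_i,\omega_i)$ are then independent, each with the law of $(A,\omega)$ given $\|A-a\|<r$. Thus $S=kS_n/m$ is an average of $m$ independent matrices with mean $\Sigma=\Sigma(r)$ and Frobenius norm at most $\kappa=2\|K\|_\infty$.

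The Frobenius norm $D$ of $S-\Sigma$ satisfies $\mathbb ED\le(\mathbb ED^2)^{1/2}\le\kappa/\sqrt m$. Changing one pair changes $D$ by at most $d=2\kappa/m$. The bounded differences inequality [16, Theorem 6.2] states that $\mathbb P(D>\mathbb ED+d\sqrt{mt/2})\le\exp(-t)$. Therefore $D\le C\sqrt{\log n/k}$ with probability at least $1-n^{-2}$.

On this event, $\|\Sigma^{-1}(S-\Sigma)\|\le1/2$ for large $n$. Hence $S$ is invertible and

$$|S^{-1}E_1|=\big|\big(I+\Sigma^{-1}(S-\Sigma)\big)^{-1}\Sigma^{-1}E_1\big|\le2|\Sigma^{-1}E_1|.$$

Now apply (2). ∎

For fixed $J$, both conditions on $\Sigma(r)$ hold if $\bar r_n\to0$ and the smallest eigenvalue of $\Sigma(r)$ stays away from zero as $r\to0$.

## 4. COUNTEREXAMPLES

Take $\mathcal F$ of infinite dimension, $a=0$, $b=0$, $\varrho\equiv1$, and $K(t)=1-t$ on $[0,1)$. Let $G=p$ be the standard normal density, with distribution function $\Phi$.

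Let $R$ be uniform on $(0,1)$ and let the $\xi_j$ be uniform on $[-2,-1]\cup[1,2]$, all independent. Put

$$\Xi=\sum_jj^{-3/2}\xi_j\nu_j,\qquad U=\Xi/\|\Xi\|,\qquad U_j=\langle U,\nu_j\rangle.$$

Since $1\le\|\Xi\|\le3$, we have $U_j^2\ge j^{-3}/9$ and $\|(I-\Pi)U\|^2\le2J^{-2}$.

For $A=RU$, we get $\varphi(r)=r$ on $[0,1]$, and the tail condition of (W2) holds with $v=2$. The law of $\Pi A$ gives no mass to any affine hyperplane, so $S_n$ is almost surely invertible when $J\le k-2$. By sign symmetry, for $r\le1$,

$$\Sigma(r)=\operatorname{diag}\big(\tfrac12,\tfrac1{12}\mathbb EU_1^2,\dots,\tfrac1{12}\mathbb EU_J^2\big).\tag{9}$$

Proposition 1 therefore gives (H7) if $J^3=o(\sqrt{k/\log n})$. Each example below satisfies (W1)–(W6) of [10] with $v=2$, as well as (H1)–(H5).

**Example 1: the rate (1) is impossible.** Let $A=RU$, and let $B\sim N(\theta,1)$ be independent of $A$, with $\theta\in[0,2]$. Take $k=\ell=\lceil n^{2/3}\rceil$ and $J=\lceil n^{1/3}\rceil$. The rate in (1) is then $O(n^{-2/3}\sqrt{\log n})=o(n^{-1/2})$.

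The target $h_\theta=p(\theta)/\Phi(\theta)$ has derivative $-h_\theta(\theta+h_\theta)\le-2c_1$ on $[0,2]$, for some $c_1>0$. For any estimator $T_n$, put

$$\pi_n(\theta)=\mathbb P_\theta\big(|T_n-h_\theta|\ge c_1n^{-1/2}\big).$$

We use Le Cam's two-point argument. The laws of the sample under $\theta$ and $\theta'=\theta+n^{-1/2}$ are at total variation distance $2\Phi(1/2)-1<1/2$. For $\theta\in[0,1]$, $T_n$ cannot be at distance less than $c_1n^{-1/2}$ from both $h_\theta$ and $h_{\theta'}$. Hence $\pi_n(\theta)+\pi_n(\theta')\ge1/2$, and so $\int_0^2\pi_n\ge1/4$.

By dominated convergence, $\pi_n(\theta)\not\to0$ for some $\theta$. Thus (1) fails even in probability, however $\breve F$ is defined.

Adding our assumptions does not rescue (1). Here $\tau_n=0$, so the choice $J=\lceil n^{1/10}\rceil$, $v=7$ satisfies all of (H1)–(H7) and gives the same contradiction.

**Example 2: (H7) cannot be dropped.** Keep the same model and the same $k,\ell$, with $\theta=0$ and $J=k-2$. Assumption (H6) holds, since $\tau_n=0$.

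Almost surely, the projections of the $k-1$ neighbors satisfy exactly one relation $\sum\gamma_i\Pi A_i=0$ with $\sum\gamma_i^2=1$, up to sign. By (4), $w_i=\gamma_i/\sum_j\gamma_j$. Multiplying the $A_i$ by independent random signs preserves their law and multiplies the $\gamma_i$ by the same signs. Hence $\mathbb E(\sum\gamma_i)^2=1$, and Markov's inequality gives $\mathbb P(\sum w_i^2\ge1/2)\ge1/2$.

Given the design, $Y=2\breve F-1$ is a sum of the $w_i$ with independent random signs. Conditionally, then, $\mathbb EY^2=\sum w_i^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives

$$\mathbb P\big(Y^2\ge\tfrac12\mathbb EY^2\big)\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{12}.$$

So, unconditionally, $\mathbb P(|2\breve F-1|\ge1/2)\ge1/24$.

Replacing every $B_i$ by $-B_i$ preserves the law of the sample and the value of $\breve f$, and exchanges $\breve F$ with $1-\breve F$. If $\breve h\to h>0$ in probability, then both $\breve f/(1-\breve F)$ and $\breve f/\breve F$ tend to $h$. This forces $\breve F\to1/2$, a contradiction. Thus $\breve h$ is not even consistent.

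**Example 3: (W2) cannot replace (H6) with the same exponent.** Put $q(R)=\lceil\log_2(1/R)\rceil$. According to an independent fair coin, let $A=RU$ (first type) or $A=R\,\nu_{2^{q(R)}}$ (second type). Again $\varphi(r)=r$. Since $1/R\le2^{q(R)}<2/R$, we always have $\|(I-\Pi)A\|^2\le4J^{-2}$. Moreover, $\Pi A=0$ for a point of the second type with $R<1/J$.

Put $\eta=\sum_{q\ge1}q^{-1}\nu_{2^q}$ and, given $A$, let $B\sim N(-\langle\eta,A\rangle,1)$. The gradients in (H2) are $0$ for $f$ and $p(0)\eta$ for $F$. Take $k=\ell=\lceil n^{9/10}\rceil$ and $J=\lfloor n/(2k)\rfloor$.

As in Lemma 1, $H_k\le2k/n\le1/J$ a.co. For $r\le1/J$, formula (9) holds with $1/24$ in place of $1/12$, so Proposition 1 gives (H7). By (5)–(7) and Lemmas 1 and 3,

$$\breve f-f=O_{a.co.}(n^{-1/5}),\qquad\breve F-F=p(0)\sum_iw_i\langle\eta,(I-\Pi)A_i\rangle+O_{a.co.}(n^{-1/5}).$$

Neighbors of the first type contribute at most $C\Lambda_nH_k/J=O_{a.co.}(n^{-1/5})$ to the sum, in absolute value. A neighbor of the second type contributes $w_iR_i/q(R_i)$. It has $z_i=E_1$, and $(S_n^{-1})_{11}\ge1/(S_n)_{11}\ge1$, so $w_i\ge K_i/k\ge0$.

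By Chebyshev's inequality, with probability tending to one, $H_k\ge3k/(4n)$ and at least $k/16$ points of the second type have $k/(4n)\le R_i\le k/(2n)$. For large $n$, each of these has $K_i\ge1/3$ and $q(R_i)\le\log n$. Together they contribute at least $k/(192\,n\log n)$.

Since $\breve F\to F$ in probability, (3) gives

$$\breve h-h\ge c\,n^{-1/10}/\log n$$

with probability tending to one. Here $J\asymp n^{1/10}$, so the bound of Theorem 1 fails for every exponent $v>1$, although (W2) holds with $v=2$.

## 5. CONCLUSIONS

The main theorem of [10] does not hold as printed. With the indicator as the response for $\breve F$, and under (H1)–(H7), it holds with the same three bias terms and the stochastic term $\sqrt{n\log n/(k\ell)}$. The proof uses only binomial tail bounds, two identities for the weights, and Bernstein's inequality conditional on the design and on one response. Without (H6) and (H7), Theorem 2 still bounds the errors of $\breve f$ and $\breve F$ in terms of the truncation error and the computable quantity $\Lambda_n$.

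## REFERENCES

[1] Ferraty, F., Vieu, P., *Nonparametric Functional Data Analysis: Theory and Practice*, Springer, New York, 2006.

[2] Baíllo, A., Grané, A., *J. Multivariate Anal.*, **100**, 102, 2009.

[3] Ferraty, F., Nagy, S., *Scalar-on-function local linear regression and beyond*, arXiv:1907.08074, 2019.

[4] Burba, F., Ferraty, F., Vieu, P., *J. Nonparametr. Stat.*, **21**, 453, 2009.

[5] Attouch, M.K., Belabed, F.Z., *REVSTAT*, **12**(3), 273, 2014.

[6] Attouch, M., Laksaci, A., Rafaa, F., *C. R. Math. Acad. Sci. Paris*, **355**, 824, 2017.

[7] Almanjahie, I.M., Chikr-Elmezouar, Z., Laksaci, A., Rachdi, M., *C. R. Math. Acad. Sci. Paris*, **356**(10), 1036, 2018.

[8] Chikr-Elmezouar, Z., Almanjahie, I.M., Laksaci, A., Rachdi, M., *J. Nonparametr. Stat.*, **31**, 175, 2019.

[9] Bouabsa, W., *Econometrics. Advances in Applied Data Analysis*, **27**(1), 17, 2023.

[10] Bouabça, A., Bouabsa, W., Bellatrach, N., Nonparametric functional hazard with k nearest neighbors estimation where the observations are M.A.R. and related via a functional single-index structure, *Journal of Science and Arts*, 2023.

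[11] Einmahl, U., Mason, D.M., *Ann. Statist.*, **33**, 1380, 2005.

[12] Stone, C.J., *Ann. Statist.*, **5**, 595, 1977.

[13] Tsybakov, A.B., *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[14] Kpotufe, S., *k-NN regression adapts to local intrinsic dimension*, arXiv:1110.4300, 2011.

[15] Littlestone, N., Warmuth, M.K., *Relating data compression and learnability*, Technical report, University of California, Santa Cruz, 1986.

[16] Boucheron, S., Lugosi, G., Massart, P., *Concentration Inequalities*, Oxford University Press, Oxford, 2013.
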